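# Redundant Constraints Stretch the Central Path of a Fixed Polytope in Three Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can bend the central path of a linear optimization problem along all the vertices of the Klee-Minty cube. We ask how long they can make it. Fix a polytope of dimension $n\ge2$ and a nonconstant linear objective, and let $L(N)$ be the supremum of the Euclidean length of the central path over all descriptions of the polytope by $N$ inequalities. We prove that $L(N)=\Theta(\log^{2n-3}N)$ if both the minimizer and the maximizer are unique, and that $L(N)=\Theta(\log^{2n-2}N)$ if only the minimizer is unique. If the minimizer is not unique, then $L(N)$ is of order $\sqrt N$ up to a polylogarithmic factor. The implied constants depend on the polytope and the objective. Neither simplicity nor genericity is assumed.

**Key words:** Linear programming, central path, redundant constraints, arc length.

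**MSC2020 Subject Classification:** Primary: 90C05; Secondary: 90C51, 52B12, 32U40

## 1 Introduction

The *central path* followed by interior point methods depends on the inequalities that describe the feasible region, and not only on the region itself. Deza, Nematollahi, Peyghami and Terlaky [6] used this to force the path near every vertex of the Klee-Minty cube by adding redundant inequalities. Their construction was made more economical in [7, 14]. Deza, Terlaky and Zinchenko [8] found polygons whose central paths have total curvature linear in the number of inequalities. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained exponential total curvature in growing dimension. Beyond the logarithmic barrier of a polytope, central paths can have infinite variation or fail to converge [9, 2].

The growth rates in [1, 6, 7, 8, 14] are obtained by changing the polytope. In this paper we keep the polytope and the objective fixed, and ask how much length $N$ inequalities can give to the central path. The known upper bounds are polynomial in $N$. The degree bound of De Loera, Sturmfels and Vinzant [4] yields $O(N^{n-1})$, and the usual short-step estimates [16] yield $O(\sqrt N\log N)$ when the optimum is unique. Nesterov and Nemirovski [15] studied length in the Riemannian metric of the barrier, which itself changes with the description. We know of no published subpolynomial bound for the Euclidean length.

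We show that the length is polylogarithmic in $N$ exactly when the minimizer is unique, and we find its exact order in that case. The order depends only on the dimension and on whether the *maximizer* is unique.

The three regimes already occur in the plane. For the Klee-Minty square, the largest length is of order $\log N$. For a triangle standing on a vertex, with a horizontal top edge and height as the objective, it is of order $\log^2N$. If the triangle is turned over, it is $N^{1/2+o(1)}$. For the Klee-Minty 3-cube, it is of order $\log^3N$.

The longest paths stay close to the boundary. The objective value can drive one slack through about $\log N$ oscillations, and each sweep of a small slack can drive another coordinate through about $\log^2N$ oscillations. This accounts for the exponent $1+2(n-2)$. The result is stated in Section 2 and proved in Section 3.

## 2 Notations and the Main Result

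Let $P\subset\mathbb R^n$, $n\ge2$, be a full-dimensional polytope with $m$ facets. We minimize a nonconstant affine function $t$, scaled so that $t(P)=[0,1]$. A vector $v$ is *horizontal* if $\nabla t\cdot v=0$.

A *description* of $P$ is a list $s_1,\dots,s_N$ of nonzero real affine functions with $P=\{x:s_j(x)\ge0\text{ for all }j\}$. Repetitions and positive constants are allowed. Positive scaling does not affect the path, so we assume that $s_1,\dots,s_m$ are the facet slacks, each with maximum $1$ on $P$. Put
$$F=-\sum_{j=1}^N\log s_j,\qquad F_P=-\sum_{j=1}^m\log s_j .$$

The central path consists of the minimizers $x(\mu)$ of $t/\mu+F$ for $\mu>0$. It starts at the analytic center $\chi=x(\infty)$. Equivalently, it consists of the minimizers $\chi(\alpha)$ of $F$ on the level sets $t=\alpha$, for $0<\alpha\le t(\chi)$; see [16]. The optimality condition $\sum_j\nabla s_j/s_j=\nabla t/\mu$ gives, for $x=x(\mu)$ and any $x'$,
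$$\sum_{j=1}^N\frac{s_j(x')}{s_j(x)}=N+\frac{t(x')-t(x)}{\mu}. \tag{1}$$

Let $L(N)$ be the supremum of the length of the path over all descriptions with $N$ inequalities. It is nondecreasing in $N$. Throughout, $N$ is large and $\ell=\log N$. Implied constants, and the positive constants $c,C$, depend only on $P$ and $t$.

Our first statement shows that the path can be made to compose rational functions. We say that $f(w)=\sum_i a_i/(w+b_i)$ has *size at most $R$* if it has at most $R$ terms, every $b_i\ge1/R$, and $\sum_i|a_i|\le R$.

**Lemma 2.1.** *Let $u_0,\dots,u_{n-1}$ be affine coordinates with values in $[0,1]$ on $P$, where $u_0=t$ or $u_0=1-t$. Measure distances in their maximum norm. Let $f_1,\dots,f_{n-1}$ have size at most $R$, for an integer $R\ge\max(m,13)$. Then $P$ has a description with $R^{O(1)}$ inequalities and the following property. If $p\in P$ is at distance at least $1/R$ from the boundary and $p_j=f_j(p_{j-1})$ for $j=1,\dots,n-1$, then $\chi(t(p))$ is on the central path and within $R^{-4}$ of $p$.*

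The main result covers every pair $(P,t)$.

**Proposition 2.2.** *For fixed $P$ and $t$, as $N\to\infty$:*

1. *If $t$ has a unique minimizer and a unique maximizer on $P$, then $L(N)=\Theta(\log^{2n-3}N)$.*
2. *If the minimizer is unique and the maximizer is not, then $L(N)=\Theta(\log^{2n-2}N)$.*
3. *If the minimizer is not unique, then $c\sqrt N\le L(N)\le C\sqrt N\log^{n+1}N$.*

## 3 Proofs of Lemma 2.1 and Proposition 2.2

### 3.1 Proof of Lemma 2.1

As in [6], we work on level sets and use a hierarchy of multiplicities. Put $d=R^{4n+1}$ and $M=R^{8n}$. For $f_j(w)=\sum_i a_i/(w+b_i)$, define
$$F_j=-d^2\log(d+u_j)-d^2\log(d-u_j)-d\sum_i\log\Big(u_{j-1}+b_i+\frac{2a_iu_j}{d}\Big).$$
Every argument of a logarithm is at least $1/(2R)$ on $P$. Thus $F_j$ is the barrier of a list of redundant inequalities. Differentiation gives, on $P$,
$$\big|\partial_jF_j-2(u_j-f_j(u_{j-1}))\big|\le\frac{2}{d^2-1}+\frac{8R^2}{d}\sum_i a_i^2\le\frac{9R^4}{d},\qquad |\partial_{j-1}F_j|\le2dR^2 .$$

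The barrier $F_P+\sum_{j=1}^{n-1}M^{n-j}F_j$ has $N'=R^{O(1)}$ inequalities. Add $RN'$ copies of $t\ge0$, and call the resulting barrier $F$. Equation (1), with $\mu=\infty$ and $t(x')=1$, gives $t(\chi)\ge R/(R+1)>t(p)$. Hence $\chi(t(p))$ is on the central path.

Let $\varepsilon_j=R^{-4(n-j)}$, and consider the box
$$u_0=p_0,\qquad |u_j-p_j|\le\varepsilon_j\quad(1\le j\le n-1).$$
On this box $|\partial_jF_P|\le2mR$. Therefore, for $j\ge1$,
$$\big|M^{j-n}\partial_jF-2(u_j-f_j(u_{j-1}))\big|\le\frac{9R^4}{d}+\frac{2dR^2+2mR}{M}\le12R^{3-4n}<\varepsilon_j .$$
Since $|f_j'|\le R^3$ on $[0,1]$, we also have $|f_j(u_{j-1})-p_j|\le\varepsilon_j/2$. It follows that $\pm\partial_jF>0$ on the face $u_j=p_j\pm\varepsilon_j$. The minimizer of $F$ on the box thus lies in its relative interior. By convexity it is $\chi(t(p))$. □

### 3.2 Proof of the Lower Bounds

#### 3.2.1 Preliminary Lemmas

The first lemma adapts the products that Newman [13] used to approximate $|x|$.

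**Lemma 3.1.** *Let $k$ be a positive integer, let $I=[a,b]\subset(0,1]$, and suppose that $K=\lfloor k\log(b/a)\rfloor-1\ge1$. There is a function $f(w)=\sum_{i=0}^K a_i/(w+b_i)$, with $b_i\ge a$ and $|a_i|\le2e^{15k}$, such that $I$ contains $K$ intervals with disjoint interiors whose images each contain $[0,1]$.*

*Proof.* Put $b_i=be^{-i/k}$, $w_i=be^{-(i+1/2)/k}\in I$ for $0\le i\le K$, and
$$f(w)=\frac{2e^{10k}}{w+b_0}\prod_{l=1}^K\frac{w-b_l}{w+b_l}.$$
For $h>0$ we have $\sum_{l\ge1}\log\coth(l/h)\le h\int_0^\infty\log\coth x\,dx=h\pi^2/8$. Consequently
$$(-1)^if(w_i)\ge e^{10k}\prod_{l\ge1}\tanh^2\frac{l}{4k}\ge1 ,$$
so the intervals $[w_{i+1},w_i]$ have the required property. Using $2b_i\le b_0+b_i$, the residue at $-b_i$ has absolute value at most
$$2e^{10k}\prod_{l\ne i}\frac{b_i+b_l}{|b_i-b_l|}\le2e^{10k}\prod_{l\ge1}\coth^2\frac l{2k}\le2e^{15k}.\qquad\square$$

Let $G_0\subset\dots\subset G_q=P$ be faces of consecutive dimensions, with $\dim G_0\ge1$. For $1\le j\le q$, choose an affine function $y_j$ with $0\le y_j\le1$ on $P$ and $P\cap\{y_j=0\}=G_{j-1}$. Complete these to a coordinate system by affine functions $z$ that have values in $[0,1]$ on $P$ and are coordinates on the affine hull of $G_0$. Fix a full-dimensional $z$-box $Z$ in the relative interior of $G_0$.

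**Lemma 3.2.** *For large $k$, the box*
$$B_k=\{z\in Z,\quad e^{-2jk}\le y_j\le e^{-(2j-1)k}\ \text{ for }1\le j\le q\}$$
*lies in $P$, at distance at least $e^{-2nk}$ from its boundary.*

*Proof.* A facet not containing $G_0$ has slack at least $c$ on $B_k$ for large $k$. Any other facet contains $G_{j-1}$ but not $G_j$, for some $j$. Its slack is then $\sum_{i\ge j}\lambda_iy_i$ with $\lambda_j>0$. On $B_k$ we have $y_i\le e^{-k}y_j$ for $i>j$. So this slack is at least $\lambda_jy_j/2\ge ce^{-2(n-1)k}$. □

#### 3.2.2 Lower Bounds in Proposition 2.2

**Parts 1 and 2.** For part 1, take for $G_0$ a two-dimensional face on which $t$ is not constant. Take $z=(t,z_1)$ and $u=(t,y_1,\dots,y_{n-2},z_1)$.

For part 2, take for $G_0$ an edge of the face $t=1$, and let the chain pass through that face. One of the $y_j$ can then be chosen to be $1-t$. Order the coordinates so that $u_0=1-t$ and $u_{n-1}=z$.

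In both cases write $B_k=I_0\times\dots\times I_{n-1}$. The last interval does not depend on $k$. Apply Lemma 3.1 to $I_{j-1}$ to obtain $f_j$ and $K_j$. In part 1, $K_1\ge ck$ and all other $K_j$ equal $k^2-1$. In part 2, all $K_j$ equal $k^2-1$.

By the intermediate value theorem, for each nondegenerate closed interval $J\subset I_j$ there are $K_j$ subintervals of $I_{j-1}$, with disjoint interiors, that $f_j$ maps exactly onto $J$. Pulling $I_{n-1}$ back repeatedly gives $K_1\cdots K_{n-1}$ subintervals of $I_0$ with disjoint interiors. Over each of them, the curve $u_j=f_j(u_{j-1})$ stays in $B_k$ and its last coordinate covers $I_{n-1}$.

Lemma 2.1 applies with $R=\lceil e^{16nk}\rceil$. It gives a description with at most $e^{Ck}$ inequalities in which $u_{n-1}$ varies along the path by at least
$$K_1\cdots K_{n-1}\,(|I_{n-1}|-2R^{-4}).$$
This is at least $ck^{2n-3}$ in part 1 and $ck^{2n-2}$ in part 2. Take $k=\lfloor\ell/C\rfloor$.

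**Part 3.** We use alternating tilts at separated scales, in the spirit of [8]. Choose an affine function $z$ with $|z|\le1$ on $P$ that takes both values $\pm2\rho$ on the optimal face, for some $\rho>0$. Fix an integer $A\ge2(m+4)/\rho$. Given $K$, put
$$h=4A^2K,\qquad \eta_1=A/h,\qquad \eta_i=(-1)^{i-1}2A/h\quad(2\le i\le K).$$
For each $i$, add $h$ copies of the redundant inequality $t+\varepsilon^{2i}(1+\eta_iz)\ge0$. Then $N=O(K^2)$. By (1), all facet slacks at $\chi$ are at least $1/N$. Hence, for small $\varepsilon$, the path meets every level $t=\varepsilon^{2i+1}$.

We have $|\log(1+w)-w|\le w^2$ for $|w|\le1/2$, and $h\sum_i\eta_i^2\le1$. So, for small $\varepsilon$, on the level $t=\varepsilon^{2i+1}$,
$$F=\text{constant}+F_P-(-1)^{i-1}Az+E,\qquad |E|\le2 .$$
This level contains a point $x'\in P$ with $(-1)^{i-1}z(x')\ge3\rho/2$. Compare its center $x$ with $(x+x')/2$, where $F_P$ is larger by at most $m\log2$. We obtain
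$$(-1)^{i-1}\big(z(x')-z(x)\big)\le2(m+4)/A\le\rho .$$
Thus $(-1)^{i-1}z(x)\ge\rho/2$. The path has length at least $c(K-1)$, which gives $L(N)\ge c\sqrt N$. □

### 3.3 Proof of the Upper Bounds

#### 3.3.1 Preliminary Lemmas

We use a decomposition of Whitney type. Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of any facet gradient in any basis of facet gradients. Put $\theta=1/(10\Lambda)$.

For an interior point $x$, scan the facets by increasing slack, breaking ties by index. Retain a facet if its gradient is independent of those already retained. This gives indices $i_1,\dots,i_n$. Define integers $l_1\ge\dots\ge l_n\ge0$ by
$$\frac{\sigma_k}{1+\theta}<s_{i_k}(x)\le\sigma_k,\qquad \sigma_k=(1+\theta)^{-l_k}.$$
We call $(i_1,\dots,i_n;l_1,\dots,l_n)$ the *type* of $x$. A type has coordinates $\xi$, defined by $s_{i_k}=\sigma_k(1+\theta\xi_k)$, and a *cell* $Q=\{\|\xi\|_\infty\le1\}$. The cell contains all points of that type.

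Each facet gradient $\nabla s_i$ is a combination of those $\nabla s_{i_k}$ with $s_{i_k}(x)\le s_i(x)$. On $4Q=\{\|\xi\|_\infty\le4\}$, the slack $s_i$ therefore differs from $s_i(x)$ by at most $5\theta(1+\theta)\Lambda s_i(x)\le s_i(x)$. Hence
$$4Q\subset P. \tag{2}$$

**Lemma 3.3.** *If the minimizer is unique, every type met by the central path satisfies $l_1-l_n\le C\ell$. Summing over these types,*
$$\sum\sigma_n=O(\ell^{n-1}),\qquad \sum\sigma_{n-1}=O(\ell^{n-2}).$$

*Proof.* Let $x^*$ be the minimizer and $o$ a fixed interior point. For $x$ on the path, apply (1) with $x'=x^*+t(x)(o-x^*)$. Every facet slack at $x$ is then at least $ct(x)/N$.

Writing $x$ as a convex combination of vertices gives $\|x-x^*\|\le Ct(x)$. So $n$ independent facets through $x^*$ have slack at most $Ct(x)$. It follows that $\sigma_n\le Ct(x)\le CN\sigma_1$.

There are thus $O(\ell^{n-1})$ types with $l_n=l$, and $O((l+1)\ell^{n-2})$ types with $l_{n-1}=l$. Multiply by $(1+\theta)^{-l}$ and sum over $l$. □

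We need two standard facts about plurisubharmonic functions on a polydisc $\Omega\subset\mathbb C^q$. In both, $K$ and $K'$ are compact subsets of $\Omega$ with nonempty interiors, and the constants depend only on these sets and $\Omega$.

**(A)** If $\phi\le0$ is plurisubharmonic, then $\int_{K'}|\phi|\le C|\sup_K\phi|$. This follows from the compactness theorem for subharmonic functions [10, Theorem 4.1.9]. In particular, both $|\sup_{K'}\phi|$ and the mass of $dd^c\phi$ on $K'$ are at most $C|\sup_K\phi|$.

**(B)** If $T$ is a closed positive $(1,1)$-current and $\phi_2,\dots,\phi_q$ are bounded and plurisubharmonic, then the mass of $T\wedge dd^c\phi_2\wedge\dots\wedge dd^c\phi_q$ on $K$ is at most $C\prod_i\|\phi_i\|_\infty$ times the mass of $T$ on $\Omega$. This is the Chern–Levine–Nirenberg inequality [3], [5, Chapter III, §3].

Let $\Delta_a$ be the closed polydisc of radius $a$ centered at the origin. For $g$ holomorphic near $\Delta_2$, put
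$$\nu(g)=\log\frac{\sup_{\Delta_2}|g|}{\sup_{\Delta_1}|g|},\qquad \nu(0)=0 .$$
Let $V_k(Q)$ be the variation of $\xi_k$ along the part of the central path in $Q$.

**Lemma 3.4.** *For every cell and every $k$, we have $V_k(Q)=O(\ell^{n-1})$. Moreover, for any nonzero horizontal vector $v$,*
$$V_n(Q)\le1+C\ell^{n-2}\int_{-1}^1\nu\big(\partial_vF|_{\xi_n=\eta}\big)\,d\eta .$$

*Proof.* We use the Euclidean structure of the coordinates $\xi$. By (2), each $s_j$ is a multiple of some $1+a_j\cdot\xi$ with $\|a_j\|_1\le1/4$. Choose an orthonormal horizontal basis $v_1,\dots,v_{n-1}$ with $v_1$ parallel to $v$, and put $g_i=\partial_{v_i}F$. These functions vanish on the path. They are holomorphic near $\Delta_2$ and bounded there by $N$.

The facets $i_1,\dots,i_n$ give $\nabla^2F\succeq(\theta^2/4)I$ on $Q$. At a point of the path, the Jacobian of $g=(g_1,\dots,g_{n-1})$ therefore has $n-1$ singular values at least $\theta^2/4$. Its kernel is the tangent line.

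Fix $k$ and $\eta\in[-1,1]$. Call a point of the path in $Q\cap\{\xi_k=\eta\}$ *transversal* if the $k$-th component of its unit tangent has absolute value at least $1/N$. Let $n_k(\eta)$ be the number of these points. Restrict $g$ to the complex hyperplane $\xi_k=\eta$. At a transversal point, the inverse of its Jacobian has norm $O(N)$. Its second derivatives are $O(N)$ on $\Delta_{3/2}$.

Put $\varepsilon=N^{-4}$. By the quantitative inverse function theorem, each transversal point gives a local inverse of $g$, defined on the open polydisc of radius $2\varepsilon$ and with values in $\Delta_{3/2}$. Distinct local inverses have disjoint images, since two that agree at one point agree everywhere. Consider the positive measure
$$dd^c\log|g_1|\wedge\bigwedge_{i=2}^{n-1}dd^c\log\max(|g_i|,\varepsilon).$$
On each of these images, in the coordinates $g$, it is a product of a point mass and uniform measures on circles. Its mass there is a fixed positive constant. Facts (B) and (A), with $\Delta_{7/4}$ as an intermediate polydisc, now give
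$$n_k(\eta)\le C\ell^{n-2}\,\nu(g_1|_{\xi_k=\eta}).$$
If $n_k(\eta)>0$, then $\sup_{\Delta_{3/2}}|g_1|\ge\varepsilon$ on the hyperplane, and (A) gives $\nu=O(\ell)$. Thus $n_k(\eta)=O(\ell^{n-1})$ in all cases.

Let $V$ be the $\xi$-length of the path in $Q$. It is finite because $Q$ is a compact subset of the interior of $P$. The change of variables formula gives
$$V_k(Q)\le\int_{-1}^1n_k(\eta)\,d\eta+V/N .$$
Summing over $k$ and using $V\le\sum_kV_k(Q)$ shows that $V=O(\ell^{n-1})$. Both claims follow. □

The next lemma is used near horizontal edges. It gives a sign condition under which $\nu$, which may be of order $\ell$ at a single scale, is bounded on average over $\ell$ scales. We write $\mathbf 1=(1,\dots,1)$, and within the lemma $\|\cdot\|$ is the maximum norm.

**Lemma 3.5.** *Let $s_j(y)=b_j+p_j\cdot y$, $1\le j\le N$, be nonzero affine functions on $\mathbb R^{n-1}$ that include positive multiples of all the coordinates. Assume that they are nonnegative at $0$ and on the box $\|y-R\mathbf 1\|\le4\theta R$. Let $\|v\|=1$ and $w_j=p_j\cdot v$. Assume that $w_j\ge0$ whenever $R_j:=b_j/\|p_j\|_1<R$. Put*
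$$g=\sum_j\frac{w_j}{s_j},\qquad S_a(r)=\sup\{|g(y)|:y\in\mathbb C^{n-1},\ \|y-r\mathbf 1\|\le a\theta r\}.$$
*There is a constant $c_1>0$ such that, as $r$ runs over any $J$ consecutive powers of $1+\theta$ not exceeding $c_1R$,*
$$\sum_r\log\frac{S_2(r)}{S_1(r)}\le C(J+\ell).$$

*Proof.* Nonnegativity on the box gives $b_j+R\,p_j\cdot\mathbf 1\ge4\theta R\|p_j\|_1$. Hence
$$w_j\ge0\quad\text{and}\quad p_j\cdot\mathbf 1\ge3\theta\|p_j\|_1\qquad\text{whenever }R_j<\theta R. \tag{3}$$
For $4r\le\theta R$, write $g=A_r+B_r$, where $A_r$ contains the terms with $R_j\ge4r$. Define
$$M(r)=\sup_{\|y\|\le2r}|A_r(y)|+B_r(r\mathbf 1).$$
Here and below, suprema are over complex $y$. The inequality
$$|s_j(y)|\ge s_j(r\mathbf 1)/3 \tag{4}$$
holds for the terms of $A_r$ when $\|y\|\le2r$. By (3), it holds for the terms of $B_r$ when $\|y-r\mathbf 1\|\le2\theta r$. In particular, $S_2(r)\le3M(r)$.

By convexity, all $s_j$ are nonnegative on the real box $\|y-r\mathbf 1\|\le4\theta r$. So $|w_j|/s_j(r\mathbf 1)\le1/(4\theta r)$. The coordinate functions among the $s_j$ give $-\partial_vg(r\mathbf 1)\ge r^{-2}$, so Cauchy's estimate gives $S_1(r)\ge\theta/r$. Together these imply
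$$c\le rM(r)\le CN. \tag{5}$$

Let $K$ be the least power of $1+\theta$ with $K\ge6/\theta$, and put $c_1=\theta/(4K)$. We claim that, for a constant $\gamma\in(0,1)$ and all $r\le c_1R$,
$$M(r)\le C\,S_1(r)^\gamma M(Kr)^{1-\gamma}. \tag{6}$$

Write $S=S_1(r)$, $\beta=B_{2r}(r\mathbf 1)$ and $\bar M=(1+3K)M(Kr)$. For the terms of $B_{Kr}$ we have $s_j(r\mathbf 1)\le s_j(2r\mathbf 1)$ and $s_j(Kr\mathbf 1)\le Ks_j(r\mathbf 1)$. With (4), this gives
$$S\le\bar M,\qquad \sup_{\|y\|\le4r}|A_{2r}|\le\bar M .$$

Consider the $k$-th Taylor coefficient of $\zeta\mapsto g((1-\zeta)r\mathbf 1)$. Its absolute value is at most $S\theta^{-k}$. The contribution of $A_{Kr}$ has absolute value at most $\bar MK^{-k}$. Each term of $B_{Kr}$ contributes
$$\frac{w_j}{s_j(r\mathbf 1)}\Big(\frac{r\,p_j\cdot\mathbf 1}{s_j(r\mathbf 1)}\Big)^k\ge0 .$$
For the terms of $B_{2r}$, the ratio in parentheses is at least $\theta/3$, by (3). Therefore
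$$\beta\le(3/\theta^2)^kS+2^{-k}\bar M\qquad\text{for all }k\ge0 .$$
Choose the largest $k$ with $(6/\theta^2)^k\le\bar M/S$. This gives $\beta\le4\bar M(S/\bar M)^{\gamma_1}$, where $\gamma_1=\log2/\log(6/\theta^2)$.

On $\|y-r\mathbf 1\|\le\theta r$ we have $|A_{2r}|\le S+3\beta$. Apply (A) to $\log(|A_{2r}|/\bar M)$ on $\|y\|<4r$, after rescaling by $r$. For some constant $0<\gamma\le\gamma_1$, we obtain
$$\sup_{\|y\|\le2r}|A_{2r}|\le C\bar M(S/\bar M)^\gamma .$$
By (4), $M(r)$ exceeds this supremum by at most $3\beta$. This proves (6).

It follows from (6) that
$$\log\frac{S_2(r)}{S_1(r)}\le C+\frac{1-\gamma}{\gamma}\log\frac{KrM(Kr)}{rM(r)} .$$
Since $K$ is a fixed power of $1+\theta$, the logarithms on the right telescope to boundedly many terms. Each of these is $O(\ell)$ by (5). □

#### 3.3.2 Upper Bounds in Parts 1 and 2

Within a cell, $\|dx\|\le C\sum_k\sigma_k|d\xi_k|$. By Lemma 3.4, each type contributes length $O(\sigma_n\ell^{n-1})$. Lemma 3.3 then gives $L(N)=O(\ell^{2n-2})$, which proves part 2.

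For part 1, fix a small constant $c_0\le2\theta$ and distinguish the types met by the path.

**Case 1:** $\sigma_{n-1}>c_0\sigma_n$.

Such a type contributes $O(\sigma_{n-1}\ell^{n-1})$. By Lemma 3.3, the total is $O(\ell^{2n-3})$.

**Case 2:** $\sigma_{n-1}\le c_0\sigma_n$.

Let $\mathcal L$ be the line $s_{i_1}=\dots=s_{i_{n-1}}=0$. For $\eta\in[-1,1]$, let $x_0$ be its point with $\xi_n=\eta$. Let $x$ be a point of the given type.

A facet slack that is not constant on $\mathcal L$ is at least $s_{i_n}(x)$ at $x$. It changes by at most $2\theta\Lambda\sigma_n=\sigma_n/5$ between $x$ and $x_0$. A facet slack that is constant on $\mathcal L$ has value at least $-\Lambda c_0$ there. Only finitely many such values occur, so for small $c_0$ this value is either zero or at least $c$. We conclude that
$$x_0\in P,\quad\text{and every facet whose slack is not identically zero on }\mathcal L\text{ has slack at least }c\sigma_n\text{ at }x_0. \tag{7}$$
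In particular, $E=\mathcal L\cap P$ is an edge.

**Subcase 2.1:** $E$ is not horizontal.

Here $t,s_{i_1},\dots,s_{i_{n-1}}$ are coordinates, so
$$\|dx\|\le C|dt|+C\sigma_{n-1}\sum_{k<n}|d\xi_k| .$$
The types partition the path, and $t$ is monotone along it. The first term therefore contributes $O(1)$ in total. The second contributes $O(\ell^{2n-3})$, as in Case 1.

**Subcase 2.2:** $E$ is horizontal.

The coordinates $\xi_k$ with $k<n$ again contribute $O(\ell^{2n-3})$. It remains to bound $\sum\sigma_nV_n(Q)$.

Both extrema of $t$ are unique, so $0<t(E)<1$. Fix an interior point $o$ of $P$ with $t(o)=t(E)$. Define $v$ by $\partial_vs_{i_k}=s_{i_k}(o)$ for $k<n$ and $\partial_vs_{i_n}=0$. Any affine function vanishing on $\mathcal L$ has derivative along $v$ equal to its value at $o$. Thus $v$ is horizontal, and the slack of every facet containing $E$ increases along $v$.

By (7), $P$ contains a ball of radius $c\sigma_n$ centered at $x_0+\lambda v$, where $\lambda$ is a small constant multiple of $\sigma_n$. Hence every inequality of the description satisfies
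$$\partial_vs_j<0\quad\Longrightarrow\quad s_j(x_0)>s_j(x_0+\lambda v)\ge c\sigma_n\|\nabla s_j\|. \tag{8}$$

Group the types into *columns*. Types in one column have the same indices $i_k$, the same $l_n$, and the same differences $l_k-l_{n-1}$ for $k<n-1$. By Lemma 3.3, there are $O(\ell^{n-2})$ columns for each $l_n$. Within a column, $r=\sigma_{n-1}$ ranges over a subset of $O(\ell)$ consecutive powers of $1+\theta$.

Fix a column and $\eta$. On the hyperplane $\xi_n=\eta$, use the coordinates $y_k=(\sigma_{n-1}/\sigma_k)s_{i_k}$, $k<n$. They are the same for the whole column and have origin $x_0$. In the cell at scale $r$ they satisfy $y_k=r(1+\theta\xi_k)$.

We check the hypotheses of Lemma 3.5, with $v$ normalized and $R$ a small constant multiple of $\sigma_n$. The slacks of the facets containing $E$ are linear in $y$. By (2) and homogeneity, they are nonnegative on $\|y-R\mathbf 1\|_\infty\le4\theta R$. This box is within distance $CR$ of $x_0$, so by (7) it lies in $P$. The sign condition follows from (8), because $\|p_j\|_1\le C\|\nabla s_j\|$.

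Lemma 3.5 shows that the numbers $\nu(\partial_vF|_{\xi_n=\eta})$ sum to $O(\ell)$ over the cells of the column with $r\le c_1R$, uniformly in $\eta$. Only $O(1)$ cells of the column have $r>c_1R$. The two parts of Lemma 3.4 therefore give $\sum V_n(Q)=O(\ell^{n-1})$ over the column. Summing over all columns gives
$$\sum_{l_n\ge0}(1+\theta)^{-l_n}\,O(\ell^{n-2})\,O(\ell^{n-1})=O(\ell^{2n-3}).\qquad\square$$

#### 3.3.3 Upper Bound in Part 3

Let $G$ be the optimal face, of dimension $q$ with $1\le q\le n-1$. Choose coordinates $x=(y,z)$ in which the affine hull of $G$ is $y=0$. Then $t$ depends only on $y$, and $\|y\|\le Ct$ on $P$. Scale every $s_j$ to have maximum $1$ on $P$, so that its gradient is bounded. Put $b_j=\max_Gs_j$ and $\beta_j=\nabla_zs_j$. Then $\|\beta_j\|\le Cb_j$.

Apply (1) with $x'\in G$, and with $x'=x^*+\mu(o-x^*)$ for $x^*\in G$ and a fixed interior point $o$. Along the path, for $\mu\le1$, we obtain
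$$t\le N\mu,\qquad s_j\ge b_j/N,\qquad s_j\ge c\mu/N. \tag{9}$$
For $\mu\ge1$, taking $x'=o$ gives $s_j\ge c/N$. The part of the path with $\mu\ge N^{-10}$ therefore meets $O(\ell^n)$ types. By Lemma 3.4, its length is $O(\ell^{2n-1})$.

Now let $\mu=e^\tau\le N^{-10}$. Use a dot for $d/d\tau$, and put $u_j=\dot s_j/s_j$. Differentiating the optimality condition gives
$$\sum_j(u_j-1)\frac{\nabla s_j}{s_j}=0. \tag{10}$$
Pairing with $\dot x$ gives $\|u\|_2\le\sqrt N$. Hence $\|\dot z\|\le C\sqrt N$. The facets containing $G$ give $\|\dot y\|\le CN^{3/2}\mu$, so the variation of $y$ is $O(1)$.

**A bound on $\dot z$.** Define
$$r_j=\frac{\nabla_ys_j\cdot y}{s_j},\qquad \rho_j=\frac{\beta_j\cdot\dot z}{s_j},\qquad w_j=u_j-r_j .$$
Facets not containing $G$ have slack at least $c/N$, while $\|y\|\le CN^{-9}$. So $(0,z)$ and $(2y,z)$ belong to $P$, and therefore $|r_j|\le1$. The optimality condition gives $\sum_j\rho_j=0$. Pairing (10) with $(0,\dot z)$ and with $\dot x-(y,0)$ then gives
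$$\sum_j\rho_ju_j=0,\qquad \|w\|_2^2=\sum_j\big(w_j(1-r_j)-\rho_j\big). \tag{11}$$

Split the indices into $A=\{j:b_j\le N^{-9}\mu\}$, $D=\{j:b_j>N^9\mu\}$ and the remaining set $T$. Note that $\int|T|\,d\tau\le18N\ell$. By (9),
$$|1-r_j|\le CN\frac{b_j}{\mu},\quad|\rho_j|\le CN^{3/2}\frac{b_j}\mu\qquad(j\in A),$$
$$|r_j|\le CN^2\frac{\mu}{b_j},\quad|u_j-\rho_j|\le CN^{5/2}\frac\mu{b_j}\qquad(j\in D).$$
Put $\varepsilon=N^3\big(\sum_Ab_j/\mu+\sum_D\mu/b_j\big)$. Then $\varepsilon\le1$. Integrating the square roots of its terms separately gives $\int\sqrt\varepsilon\,d\tau=O(1)$. These estimates and (11) yield, in Euclidean norms,
$$\|w\|^2\le\sqrt{|T|}\,(2\|w\|+\|\rho_T\|)+C\varepsilon,\qquad \|\rho_D\|\le\|w\|+C\varepsilon,\qquad \|\rho_D\|^2\le\|\rho_T\|\|u_T\|+C\varepsilon .$$

For an index set $S$, let $H_S=\sum_{j\in S}\beta_j\beta_j^{\mathsf T}/s_j^2$. All facets not containing $G$ lie in $D$, so $H_D\succeq cI$. Let $\lambda(\tau)$ be the least number with $H_T\preceq\lambda H_D$. Then $\|\rho_T\|\le\sqrt\lambda\,\|\rho_D\|$.

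Suppose that $\lambda\le1$. If $T$ is nonempty, the first two inequalities give $\|w\|\le C\sqrt{|T|}$. Hence $\|u_T\|\le C\sqrt{|T|}$, and this also holds when $T$ is empty. The third inequality then gives
$$\|\dot z\|\le C\|\rho_D\|\le C\sqrt{\lambda|T|}+C\sqrt\varepsilon\qquad\text{when }\lambda\le1. \tag{12}$$

**A bound on $\lambda$.** We use a log-determinant potential, a device familiar from recursive least squares [12]. The point $(0,z)$ is at distance at least $c/N$ from the relative boundary of $G$. It thus lies in one of $O(\ell^q)$ cells of the decomposition of Section 3.3.1, applied to $G$. Fix such a cell, with center $\zeta$, and put
$$\Phi(\tau)=\sum_{j:\,b_j>e^\tau}\frac{\beta_j\beta_j^{\mathsf T}}{s_j(0,\zeta)^2},\qquad \psi=\log\det\Phi .$$
For $\tau\le-\ell$ we have $cI\preceq\Phi\preceq CN^3I$. On this range $\psi$ is nonincreasing, with total variation $O(\ell)$.

Suppose that $z$ is in this cell. By (2), $s_j(0,z)/s_j(0,\zeta)\in[3/4,5/4]$ whenever $b_j>0$. Also $s_j(0,z)=(1-r_j)s_j$, where $|r_j|\le1$ always and $|r_j|\le1/2$ on $D$. Hence
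$$H_D\succeq c\,\Phi(\tau+9\ell),\qquad H_T\preceq C\big(\Phi(\tau-9\ell)-\Phi(\tau+9\ell)\big).$$
It follows that $\min(\lambda,1)\le C\big(\psi(\tau-9\ell)-\psi(\tau+9\ell)\big)$. The right side has integral $O(\ell^2)$ over $\tau\le-10\ell$. Summing over the cells gives
$$\int\min(\lambda,1)\,d\tau=O(\ell^{q+2}).$$

Where $\lambda>1$, use $\|\dot z\|\le C\sqrt N$. Elsewhere use (12) and the Cauchy–Schwarz inequality. The variation of $z$ is at most
$$C\sqrt N\,\ell^{q+2}+C\sqrt{\ell^{q+2}\cdot N\ell}+C=O(\sqrt N\,\ell^{n+1}).$$
This completes the proof of Proposition 2.2. □

## 4 Remarks and Future Work

- The Klee-Minty problem [11], in the form used in [6], has a unique minimizer and a unique maximizer. For each fixed dimension and each fixed squashing factor in $(0,1/2)$, it satisfies $L(N)=\Theta(\log^{2n-3}N)$. With squashing factor zero, the same objective gives $L(N)=N^{1/2+o(1)}$.

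- In the situation of part 1, a central path of length $\lambda$ requires $\exp\big(\Theta(\lambda^{1/(2n-3)})\big)$ inequalities as $\lambda\to\infty$, and that many suffice.

- A fixed compact subset of the interior of $P$ meets finitely many types, so by Lemma 3.4 it carries length $O(\log^{n-1}N)$. For $n\ge3$, almost all the length of a nearly longest path therefore lies arbitrarily close to the boundary.

- We place no bound on the bit length of the inequalities, and our constants depend on $P$ and $t$. The results concern Euclidean length and do not by themselves bound iteration counts.

- Part 3 leaves a gap of a factor $\log^{n+1}N$. We do not know the exact logarithmic factor, or whether it depends on the dimension of the optimal face.
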